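# FREE-PREDICTOR REGRESSION AND MINIMAX TANGENT SPACE ESTIMATION FOR SMOOTH GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth generator sends $d$ latent coordinates to a data point, and its Jacobian spans the tangent space there. We determine how accurately this space can be estimated when the latent coordinates are unobserved. The generator is any map of bounded $C^{k-1,1}$ norm on a cube, $k\ge2$. It may fold, cross itself, and lose rank. The latent density is bounded above, and the noise is arbitrary with norm at most $\sigma$. Choose one of the $n$ sample points at random. On the event that its Jacobian has singular values at least $\lambda_1\ge\dots\ge\lambda_d$, the minimax error in probability has order

$$\min\left\{1,\ \frac{(\sigma+n^{-k/d})^{1-1/k}}{\lambda_d\,(\lambda_1\cdots\lambda_d)^{1/k}}\right\},$$

for fixed dimensions and $\lambda_1$ below a constant. The factor $(\lambda_1\cdots\lambda_d)^{-1/k}$ disappears when the latent coordinates are observed. Over all generators, the noiseless error weighted by the least singular value has minimax order $n^{-k(k-1)/(d(k+d))}$, slower than the classical $n^{-(k-1)/d}$. The upper bounds follow from a residual certificate. Every smooth decoder that reconstructs the sample has accurate tangents at most points where it and the generator are well conditioned. At a logarithmic cost, the bounds become independent of the ambient dimension. In fixed dimensions, a polynomial-time estimator attains them up to logarithms.

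## 1 INTRODUCTION

Tangent spaces are commonly estimated by fitting a smooth model to a point cloud and differentiating it. Local polynomial methods do this in a neighborhood (Cazals & Pouget, 2005; Aamari & Levrard, 2019), and autoencoders do it globally (Rifai et al., 2011). In both cases the predictors are fitted along with the coefficients, so a model can reproduce the points while pointing the wrong way. Anonymous (2026) isolates this effect for quadratic graphs: on a twelve-point saddle, motion of the predictors cancels the first-order evidence of a tilt. That work also bounds tangent error by the returned residual, under separation and localization premises that the residual cannot verify. We ask: *if the predictors are entirely free, how much orientation information does a small residual still carry?*

Minimax theory answers part of this question. For embedded $C^k$ manifolds with reach and density bounded below, the noiseless rate is $n^{-(k-1)/d}$ up to logarithms (Aamari & Levrard, 2019). Aamari & Berenfeld (2024) allow intersections between manifolds of bounded curvature. The image of a smooth generator need satisfy neither description. It can have cusps, unbounded curvature, and arbitrarily many nearby sheets.

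We show that a single quantity governs the additional difficulty. Along a direction of speed $\lambda$, a $C^k$ generator can reverse course within latent distance $\lambda^{1/(k-1)}$. Singular values $\lambda_1,\dots,\lambda_d$ therefore leave room for about $V=(\lambda_1\cdots\lambda_d)^{-1/(k-1)}$ sheets over one patch. The data locate each sheet to precision $\varepsilon=\sigma+n^{-k/d}$. Together the sheets can fill a layer of thickness $V\varepsilon$, inside which they can cross without being told apart. We prove that this is the worst case: freeing the predictors amounts to replacing $\varepsilon$ by $V\varepsilon$ in the bound for numerical differentiation.

We make three contributions.

1. **A residual certificate for every smooth fit.** We bound the fraction of well-conditioned points that a fit can reconstruct with a wrong tangent. The bound needs no reach, design, or localization condition, and no lower bound on the density.
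2. **The minimax rate.** We prove upper and lower bounds in probability, at a random anchor and under bounded noise. In fixed dimensions they match up to constants, jointly in the sample size, the noise level, the number of charts, and all $d$ singular-value thresholds, provided these are below a constant.
3. **Adaptation in polynomial time.** In fixed dimensions, a deterministic algorithm attains the rate given by the anchor's own singular values, up to logarithmic factors.

## 2 Problem Setup and Notations

Fix integers $d\ge1$, $k\ge2$, $D\ge d+1$, $m\ge1$, and $n\ge3$. The latent space $\Omega=\{1,\dots,m\}\times[0,1]^d$ consists of $m$ charts and carries the uniform probability $\nu$. Let $\mathcal G$ be the class of maps $G:\Omega\to\mathbb R^D$ that are $C^{k-1}$ on each chart and satisfy

$$\|D^jG\|_{\rm op}\le1\quad(0\le j\le k-1),\qquad \operatorname{Lip}(D^{k-1}G)\le1.$$

Other norm bounds reduce to this one by rescaling the data. The case $k=3$ is a Lipschitz Hessian. We observe

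$$X_i=G(Z_i)+\xi_i,\qquad G\in\mathcal G,\qquad Z_i\overset{\rm iid}{\sim}\mu\le\kappa\nu,\qquad\|\xi_i\|\le\sigma,\qquad i=1,\dots,n,\tag{1}$$

where $\kappa\ge1$. The noise may depend on the whole latent sample. The quantities $G$, $\mu$, $Z_i$, and $\xi_i$ are unknown.

Write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $s_j(z)=s_j(DG(z))$, and $s(z)=(s_1(z),\dots,s_d(z))$. Where $s_d(z)>0$, let $\Pi_G(z)$ be the projector onto $\operatorname{im}DG(z)$. An estimator returns rank-$d$ projectors $\widehat\Pi_1,\dots,\widehat\Pi_n$, with errors

$$\mathrm{err}_i=\|\widehat\Pi_i-\Pi_G(Z_i)\|_F\le\sqrt{2d}.$$

The target is thus the tangent of the sheet that generated $X_i$. The anchor $I$ is uniform on $\{1,\dots,n\}$ and independent of everything else.

A *threshold* is a vector $\lambda$ with $1\ge\lambda_1\ge\dots\ge\lambda_d>0$. Put $R_\lambda=\{z:s_j(z)\ge\lambda_j\text{ for all }j\}$ and

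$$V_\lambda=m\prod_{j=1}^d\lambda_j^{-1/(k-1)},\qquad \varepsilon_n=\sigma+\Big(\frac{m\ell}{n}\Big)^{k/d},\qquad \rho_\lambda=\frac{(V_\lambda\varepsilon_n)^{1-1/k}}{\lambda_d},\qquad\gamma=\frac{kd}{(k-1)(k+d)}.\tag{2}$$

Unless stated otherwise, each upper bound holds under both of the following conventions.

- **(A)** $\ell=\log n$, and constants depend only on $d,k,\kappa$.
- **(B)** $\ell=1$, and constants may also depend on $D$.

Constants never depend on $n,m,\sigma,\lambda$, or $G$.

## 3 Free-predictor regression for tangent estimation

### 3.1 Regression with learned predictors

A *fit* is a decoder $F\in\mathcal G$ together with predictors $w_1,\dots,w_n\in\Omega$. Its residuals are $F(w_i)-X_i$, and its tangent readouts are $\Pi_F(w_i)$. The predictors may come from any encoder or optimizer, continuous or not.

The points that $F$ can reconstruct with a wrong tangent form the set

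$$B_F(\varepsilon,\lambda,\alpha)=\left\{z\in R_\lambda:\ \begin{array}{l}\text{some }w\in\Omega\text{ has }\|G(z)-F(w)\|\le\varepsilon,\\ s_d(DF(w))\ge\lambda_d,\text{ and }\|\Pi_G(z)-\Pi_F(w)\|_F\ge\alpha\end{array}\right\}.$$

**Theorem 3.1 (Interpolation with free predictors).** *For all $F,G\in\mathcal G$, all thresholds $\lambda$, and all $\varepsilon,\alpha>0$,*

$$\nu\big(B_F(\varepsilon,\lambda,\alpha)\big)\le C_{d,k}\,\frac{V_\lambda\,\varepsilon}{(\lambda_d\alpha)^{k/(k-1)}}.\tag{3}$$

The Landau–Kolmogorov inequality compares the derivatives of two maps that are close at the same argument. Theorem 3.1 allows an arbitrary correspondence between the arguments.

### 3.2 From residuals to orientation

A decoder is trained on the points at which it is read. The next result accounts for this by taking a supremum over all fits.

**Theorem 3.2 (Uniform residual certificate).** *Under (1), for every threshold $\lambda$ and every $t>0$,*

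$$\mathbb E\sup_{F,w}\frac1n\#\left\{i:\ \begin{array}{l}Z_i\in R_\lambda,\quad\|F(w_i)-X_i\|\le\varepsilon_n,\quad s_d(DF(w_i))\ge\lambda_d,\\ \|\Pi_F(w_i)-\Pi_G(Z_i)\|_F\ge t\rho_\lambda\end{array}\right\}\le Ct^{-\gamma}.\tag{4}$$

The fit need not be optimal, stationary, or close to an initializer. Larger residuals are covered by increasing $\sigma$.

### 3.3 The estimator and its minimax rate

A single fit can be badly conditioned at points where $G$ is well conditioned. We therefore combine a bounded number of fits.

Let $\Lambda$ consist of $0$ and the powers of $1/2$ in $[n^{-k}/2,1]$. Call $v\in\Lambda^n$ *attainable* if some fit satisfies $\|F(w_i)-X_i\|\le\sigma$ and $s_d(DF(w_i))\ge v_i$ for all $i$. Fix one such witness for each attainable $v$. Given $\delta\in(0,1)$, set $L=\lceil2/\delta\rceil$. Draw a tuple of attainable vectors $(v^1,\dots,v^L)$ from a law satisfying

$$\mathbb E\,\frac1n\#\{i:v_i>\max_lv_i^l\}\le\frac1{L+1}\qquad\text{for every attainable }v.\tag{5}$$

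Appendix A.5 shows that such a law exists. At index $i$, return the tangent readout of a witness with the largest $v_i^l$. If that value is zero, return a fixed projector. The procedure uses neither $\lambda$ nor a bandwidth.

**Theorem 3.3 (Minimax rate).**

*(a) Under (1), this estimator satisfies, for every threshold $\lambda$,*

$$\mathbb P\big\{Z_I\in R_\lambda,\ \mathrm{err}_I>C\delta^{-2/\gamma}\min(1,\rho_\lambda)\big\}\le\delta.$$

*(b) Take $\ell=1$. There is $c_0=c_0(d,k)>0$ such that, whenever $\lambda_1\le c_0$, every randomized estimator satisfies*

$$\mathbb P\big\{Z_I\in R_\lambda,\ \mathrm{err}_I\ge c_0\min(1,\rho_\lambda)\big\}\ge c_0$$

*for some instance of (1). In this instance $\mu=\nu$, and the noise is centered, i.i.d., and independent of the latent sample.*

Thus $\min(1,\rho_\lambda)$ is the minimax order for fixed $D$, $\lambda_1\le c_0$, and any fixed failure probability below $c_0$.

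**A rate with no conditioning premise.** A tangent is undefined where the Jacobian loses rank. To compare all generators on one scale, use the weighted error $s_d(Z_I)\,\mathrm{err}_I$, set to zero at such points.

**Corollary 3.4 (The exponent for arbitrary generators).** *Let $\varepsilon_*=(m\varepsilon_n)^{(k-1)/(k+d)}$. Under (1), the estimator above has weighted error at most $C_\delta\min(1,\varepsilon_*)$ with probability at least $1-\delta$. With $\ell=1$, every estimator has weighted error at least $c_0^2\min(1,\varepsilon_*)$ with probability at least $c_0$ on some instance.*

**Observed predictors.** The following comparison identifies the source of the factor $V_\lambda$.

**Proposition 3.5 (Fixed predictors).** *Use convention (B). Suppose the $Z_i$ are observed and $\widehat F\in\mathcal G$ satisfies $\|\widehat F(Z_i)-X_i\|\le\sigma$ for all $i$. Let $\widehat\Pi_i$ project onto a $d$-plane containing $\operatorname{im}D\widehat F(Z_i)$. Then*

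$$\mathbb P\{s_d(Z_I)\,\mathrm{err}_I\ge t\varepsilon_n^{1-1/k}\}\le Ct^{-\gamma}\qquad(t>0).$$

### 3.4 Computation

The estimator of Section 3.3 searches over all fits. A greedy search over piecewise polynomials loses only logarithms.

**Theorem 3.6 (Polynomial-time adaptation).** *Fix $d,k,D,\kappa,\delta$, take $\ell=1$, and let $m\le n$. There are a constant $C$, depending on the fixed parameters, and a deterministic algorithm that takes $m,\sigma$, and the data and uses at most $n^C$ real arithmetic operations and comparisons. Under (1), its output satisfies*

$$\mathbb P\big\{s_d(Z_I)>0,\ \mathrm{err}_I>C(\log n)^C\rho_{s(Z_I)}\big\}\le\delta.$$

## 4 Consequences across geometric regimes

Table 1 specializes Theorem 3.3 and Proposition 3.5.

Table 1: Noiseless rates in fixed dimensions, truncated at one. The last two rows have $m=1$ and $a\le c_0$.

| Regime | Minimax error | Upper bound with observed predictors |
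|---|---|---|
| Fixed $m$ and $\lambda$ | $n^{-(k-1)/d}$ | $n^{-(k-1)/d}$ |
| $m$ charts, fixed $\lambda$ | $m^{1-1/k}(m/n)^{(k-1)/d}$ | $(m/n)^{(k-1)/d}$ |
| One thin direction, $\lambda=(c_0,\dots,c_0,a)$ | $a^{-1-1/k}n^{-(k-1)/d}$ | $a^{-1}n^{-(k-1)/d}$ |
| Uniform contraction, $\lambda=(a,\dots,a)$ | $a^{-1-d/k}n^{-(k-1)/d}$ | $a^{-1}n^{-(k-1)/d}$ |

**Manifolds without reach.** A bounded density on a compact immersed $C^k$ manifold has the form (1), after choosing a finite atlas and rescaling. At a random anchor, the error is therefore $O((\sigma+n^{-k/d})^{1-1/k})$ in probability. The constants depend on the atlas and the density bound, but not on how the sheets meet. For $k=3$ this is $O(\sigma^{2/3}+n^{-2/d})$. Up to a logarithm, Anonymous (2026, Corollary C.43) obtains this order under reach, design, and initialization conditions.

**Many sheets.** For $m$ well-conditioned noiseless charts, a small constant error requires order $m^{1+d/k}$ observations in the worst case, and this many suffice. With observed predictors, order $m$ suffices.

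**A slower exponent.** For surfaces with a Lipschitz Hessian and $m=1$, Corollary 3.4 gives the weighted rate $\min(1,\sigma^{2/5}+n^{-3/5})$. Observed predictors give $\sigma^{2/3}+n^{-1}$.

## 5 Related Work

**Tangent estimation.** Aamari & Levrard (2019) establish minimax rates under positive reach. Their Theorem 1 shows that uniform consistency at a *prescribed* point can fail without it, which is compatible with our guarantee at a random anchor. Puchkin & Spokoiny (2022), Aizenbud & Sober (2025), and Chen et al. (2026) exploit structure in the noise, also under positive reach. The closest result without reach is that of Aamari & Berenfeld (2024), who estimate layers and tangents in mixtures of immersed manifolds of bounded curvature. We treat every integer $k\ge2$, allow singular images, and find the sharp dependence on the Jacobian and on the number of sheets. We know of no earlier determination of this dependence.

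**Joint fitting and generators.** Anonymous (2026) studies projected predictors and supplies our starting question. Zhai & Li (2024) optimize free sample coordinates in a quadratic model. Schreuder et al. (2021) and Stéphanovitch et al. (2024) use smooth pushforwards for distribution estimation. Hill & Ye (2026) regularize autoencoders with tangent information taken from observed dynamics. Theorem 3.2 uses reconstruction alone.

**Methods.** Counting features of a smooth map through its Taylor polynomials is Yomdin's method (Yomdin, 1983; Yomdin & Comte, 2004). We apply it at a different scale for each singular value, using the decomposition of Kurdyka & Parusiński (2006). Bounds on how many random points a smooth object can pass through appear in Arias-Castro et al. (2005). Condition (5) is a stable lottery in the sense of Cheng et al. (2020), and we use their minimax argument. The algorithm adapts the recursive greedy method of Chekuri & Pál (2005).

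## 6 Discussion and limitations

Predictor motion destroys a definite amount of orientation information. It enlarges the effective resolution by the number of sheets that the generator can place over a patch. Above that resolution, reconstruction by a well-conditioned smooth decoder forces correct tangents at most well-conditioned sample points.

The guarantees hold in probability. We do not claim the same rates for the mean error or for the maximum over anchors. Nothing is asserted where the Jacobian has rank below $d$. The certificate involves the unknown conditioning of $G$, so it is not a fully observable confidence set. The parameters $d,k,m,\sigma$ are supplied.

The noise in the lower bound is centered but not normal to the image, so the $\sigma$ term may improve under normal noise. The exponent in the running time depends on $D$. We report no experiments, and we do not analyze the local solver of Anonymous (2026).

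**Future work.** Open questions include rank-deficient generators, sharp tail probabilities, and algorithms polynomial in $D$.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Organization and assumptions

We first prove the deterministic inequality and transfer it to the sample. The minimax bounds and the algorithm follow.

**Sources and proof dependencies.** We use three published facts.

**(F1)** A semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ with discrete fibers over $\mathbb R^a$ is a finite union of graphs of continuous semialgebraic maps on subsets of $\mathbb R^a$. This follows from cylindrical decomposition (Bochnak et al., 1998, Chapter 2).

**(F2)** A semialgebraic set $E\subset\mathbb R^a\times\mathbb R^N$ has a finite semialgebraic partition with the following property. In each fiber of each part over $\mathbb R^a$, any two points $y,y'$ are joined by a path of length at most $C_N\|y-y'\|$. See Kurdyka & Parusiński (2006, Theorem 1.2 and Proposition 1.4), and also Parusiński & Rainer (2023, Section 2).

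**(F3)** For $0<\varepsilon\le1$, the class $\mathcal G$ contains a sup-norm $\varepsilon$-net of log-cardinality at most $C_{d,k,D}\,m\varepsilon^{-d/k}$ (Kolmogorov & Tikhomirov, 1959). By the Landau–Kolmogorov inequality, members of $\mathcal G$ within sup distance $\varepsilon$ have derivatives within $C\varepsilon^{1-1/k}$.

If $D^{k-1}H$ is $2$-Lipschitz on a cube of side $r$, then the Taylor polynomial $P$ of degree $k-1$ at its center satisfies

$$\|H-P\|\le Cr^k,\qquad\|DH-DP\|_{\rm op}\le Cr^{k-1}\tag{6}$$

on the cube. Here $C$ does not depend on the target dimension.

The class $\mathcal G$ is compact in $C^1$, and all constraints on fits are closed. Hence the suprema below are measurable, and witnesses can be selected measurably.

### A.2 Near-zeros of smooth maps

**Lemma A.1 (Planes and singular values).** *Let $A,B\in\mathbb R^{D\times d}$ with $s_d(A)\ge a>0$, and let $\Pi_A,\Pi_B$ project onto their images.*

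*(i) If a rank-$d$ projector $\Pi$ has image containing $\operatorname{im}B$, then $\|\Pi_A-\Pi\|_F\le\sqrt{2d}\,\|A-B\|_{\rm op}/a$.*

*(ii) If $s_d(B)\ge a$, then $s_{d+1}([A\mid-B])\ge a\|\Pi_A-\Pi_B\|_F/(2\sqrt d)$.*

*Proof.* For an orthonormal basis $u_1,\dots,u_d$ of $\operatorname{im}A$ and any rank-$d$ projector $\Pi$,

$$\|\Pi_A-\Pi\|_F^2=2\sum_j\operatorname{dist}(u_j,\operatorname{im}\Pi)^2.\tag{7}$$

Write $u_j=Av_j$ with $\|v_j\|\le1/a$ and compare it with $Bv_j$. This gives (i).

For (ii), we have $AA^\top+BB^\top\succeq a^2(\Pi_A+\Pi_B)$. The $(d+1)$-st eigenvalue of $\Pi_A+\Pi_B$ is $1-\cos\varphi$, where $\varphi$ is the largest principal angle. Finally, $1-\cos\varphi\ge\frac12\sin^2\varphi\ge\|\Pi_A-\Pi_B\|_F^2/(4d)$. □

**Lemma A.2 (Piecewise inversion of polynomials).** *There is $C_0=C_0(N,k)\ge1$ with the following property. Let $P$ be a polynomial map of degree below $k$ from $\mathbb R^N$ to a Euclidean space, and let $1\le q\le N$. Then $\{x:s_q(DP(x))\ge1\}$ is covered by at most $C_0$ sets, on each of which*

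$$\|x-x'\|\le C_0\big(\|P(x)-P(x')\|+\|\pi x-\pi x'\|\big)\tag{8}$$

*for some coordinate projection $\pi:\mathbb R^N\to\mathbb R^{N-q}$.*

*Proof.* The coefficients of $P$ span a space of dimension at most $\binom{N+k-1}{N}$, so we may take the target to have that dimension.

Suppose $A=DP(x)$ has $s_q(A)\ge1$. Choose a $q\times q$ minor of largest absolute value $\Delta$. Let $\mathcal I$ be its rows, and let $\pi$ retain the coordinates outside its columns. By Cauchy–Binet, $\Delta\ge c\,s_1(A)\cdots s_q(A)$. Every minor of order $q-1$ has absolute value at most $s_1(A)\cdots s_{q-1}(A)\le\Delta/c$.

Put $\Phi_P=(P_{\mathcal I},\pi):\mathbb R^N\to\mathbb R^N$. Then $|\det D\Phi_P(x)|=\Delta$. Each cofactor of $D\Phi_P(x)$ is zero or, up to sign, a minor of $A$ of order $q-1$ or $q$. Cramer's rule gives $\|D\Phi_P(x)^{-1}\|_{\rm op}\le C$.

Now fix one of the finitely many pairs $(\mathcal I,\pi)$, and identify $P$ with its coefficients. The set

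$$\{(P,y,x):\Phi_P(x)=y,\ D\Phi_P(x)\text{ is invertible},\ \|D\Phi_P(x)^{-1}\|_{\rm op}\le C\}$$

is semialgebraic and has discrete fibers over $(P,y)$. By (F1), it is a finite union of continuous graphs $x=\psi(P,y)$. Partition their domains by (F2), with $P$ as the parameter. The number of parts depends only on $N$ and $k$.

On the fiber of one part, continuity shows that $\psi(P,\cdot)$ agrees near each point with a local inverse of $\Phi_P$. It is therefore locally $2C$-Lipschitz. Following the paths from (F2) shows that it is $2CC_N$-Lipschitz on the whole fiber. Its image thus satisfies (8), and these images give the cover. □

**Lemma A.3 (One scale for each singular value).** *Let $H:[0,1]^N\to\mathbb R^D$ have a $2$-Lipschitz derivative of order $k-1$. For $q\le N$, $\varepsilon>0$, and $1\ge\theta_1\ge\dots\ge\theta_q>0$, set*

$$E=\{x:\|H(x)\|\le\varepsilon,\ s_j(DH(x))\ge\theta_j\text{ for }j\le q\}.$$

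*The projection of $E$ onto any $N-q+1$ coordinates has Lebesgue measure at most*

$$C_{N,k}\,\frac{\varepsilon}{\theta_q}\prod_{j=1}^q\theta_j^{-1/(k-1)}.$$

*Proof.* Let $r_j$ be the largest power of $1/2$ with $r_j^{k-1}\le c\theta_j$. Choose $c\le1$ so that (6) gives $\|DH-DP\|_{\rm op}\le\theta_j/(4C_0)$ on every cube of side $r_j$. If $\varepsilon/\theta_q>r_q$, the asserted bound exceeds one for a suitable constant. Otherwise let $r_{q+1}$ be the smallest power of $1/2$ that is at least $\varepsilon/\theta_q$. Then $r_1\ge\dots\ge r_{q+1}$ and $r_{j+1}\ge\varepsilon/\theta_j$.

Take a dyadic cube $Q$ of side $r_j$, with Taylor polynomial $P$. On $E\cap Q$ we have $s_j(DP)\ge\theta_j/2$. Apply Lemma A.2 to $2P/\theta_j$ with rank $j$. For $x,x'\in E\cap Q$,

$$\|P(x)-P(x')\|\le2\varepsilon+\frac{\theta_j}{4C_0}\|x-x'\|.$$

If the two points lie in the same covering set, substitution in (8) yields

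$$\|x-x'\|\le8C_0\varepsilon/\theta_j+2C_0\|\pi x-\pi x'\|.$$

Divide $\pi Q$ into cubes of side $r_{j+1}$. The part of one covering set that lies in $E\cap Q$ above one such cube has diameter at most $Cr_{j+1}$. Hence $E\cap Q$ meets at most $C(r_j/r_{j+1})^{N-j}$ dyadic cubes of side $r_{j+1}$.

Start from the $r_1^{-N}$ cubes of side $r_1$ and iterate. The number of cubes of side $r_{q+1}$ needed to cover $E$ is at most

$$Cr_1^{-N}\prod_{j=1}^q(r_j/r_{j+1})^{N-j}=C\,r_{q+1}^{-(N-q)}\prod_{j=1}^qr_j^{-1}.$$

Each projects to a set of measure $r_{q+1}^{N-q+1}$. Since $r_{q+1}\le2\varepsilon/\theta_q$, the bound follows. □

*Proof of Theorem 3.1.* We may assume $\alpha\le\sqrt{2d}$. Fix one chart for $G$ and one for $F$, and put $H(z,w)=G(z)-F(w)$ on $[0,1]^{2d}$. Suppose $w$ witnesses $z\in B_F(\varepsilon,\lambda,\alpha)$. Then $\|H(z,w)\|\le\varepsilon$ and $s_j(DH)\ge s_j(DG)\ge\lambda_j$ for $j\le d$. Lemma A.1(ii) gives

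$$s_{d+1}(DH)\ge\theta_{d+1}:=\lambda_d\alpha/(2\sqrt d),$$

and $\theta_{d+1}\le\lambda_d$. Apply Lemma A.3 with $N=2d$, $q=d+1$, and $\theta_j=\lambda_j$ for $j\le d$, projecting onto $z$. There are $m^2$ pairs of charts, and $\nu$ gives each chart weight $1/m$. Summing proves (3). □

### A.3 Counting fits independently of the ambient dimension

**Lemma A.4 (Replacing a subspace).** *Let $Y\subset\mathbb R^D$ be finite, and let $W$ be a subspace of dimension at most $M$. There are a subspace $U$ spanned by at most $M$ elements of $Y$ and a linear isometry $O:W\to U\oplus\mathbb R^M\subset\mathbb R^D\oplus\mathbb R^M$ such that*

$$2^{-1/2}\|y-u\|\le\|y-Ou\|\le(2M+5)\|y-u\|\qquad(y\in Y,\ u\in W).$$

*Proof.* For $\eta>0$, set $\bar y=y/(\operatorname{dist}(y,W)+\eta)$, so that $\|\bar y-\Pi_W\bar y\|\le1$. Among the vectors $\Pi_W\bar y$, choose a basis $(\Pi_W\bar y_j)_j$ of their span with maximal volume. By Cramer's rule, every $\Pi_W\bar y$ has coefficients $|c_j|\le1$ in this basis. Hence $\|\bar y-\sum_jc_j\bar y_j\|\le M+1$. Some choice of $(y_j)$ recurs as $\eta\downarrow0$, and its span $U$ satisfies

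$$\operatorname{dist}(y,U)\le(M+1)\operatorname{dist}(y,W)\qquad(y\in Y).$$

Write $u'=u-\Pi_Uu$. Choose a linear isometry $\iota$ from $\{u':u\in W\}$ into $\mathbb R^M$, and set $Ou=(\Pi_Uu,\iota u')$. Then

$$\|y-Ou\|^2=\|y-\Pi_Uu\|^2+\|u'\|^2,$$

which gives the lower bound by the triangle inequality. For the upper bound, use $\|y-Ou\|\le\|y-u\|+2\|u'\|$ and $\|u'\|\le\|y-u\|+\operatorname{dist}(y,U)\le(M+2)\|y-u\|$. □

**Lemma A.5 (Few error patterns).** *There are constants $c_1,C_1>0$ with the following property. Suppose $\varepsilon\ge n^{-k/d}$, $\alpha\le\sqrt{2d}$, and $\varepsilon^{1-1/k}\le c_1\lambda_d\alpha$. Put*

$$B_F^-=B_F(\varepsilon,\lambda,\alpha),\qquad B_F^+=B_F(C_1\varepsilon,\lambda/4,\alpha/C_1).$$

*For any $z_1,\dots,z_{2n}\in\Omega$, there is a family $\mathcal S$ of index sets, with $\log|\mathcal S|\le Cm\ell\varepsilon^{-d/k}$, such that every $F\in\mathcal G$ has some $S\in\mathcal S$ with*

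$$\{i:z_i\in B_F^-\}\subset S\subset\{i:z_i\in B_F^+\}.$$

*Proof.* Take $c_1$ small enough that $\varepsilon\le1$. We begin with convention (A). For each $z_i\in R_\lambda$, put $G(z_i)$ and an orthonormal basis of $\operatorname{im}DG(z_i)$ into $Y$. Divide $\Omega$ into at most $Cm\varepsilon^{-d/k}$ cubes of side at most $\varepsilon^{1/k}$.

On a cube $Q$, let $P_Q$ be the Taylor polynomial of $F$. Its coefficients are bounded and span a space $W$ of dimension at most $M=\binom{d+k-1}{d}$. Take $U$ and $O$ from Lemma A.4. Round the coefficients of $OP_Q$ to a fixed $\varepsilon$-net of a ball in $U\oplus\mathbb R^M$, and call the result $\widetilde P_Q$. The number of possible results is at most

$$(2n(d+1)+1)^M(C/\varepsilon)^{2M^2}\le n^C.$$

For $z_i\in R_\lambda$ and $w\in Q$, write

$$a=\|G(z_i)-F(w)\|,\qquad b=s_d(DF(w)),\qquad e=\|\Pi_G(z_i)-\Pi_F(w)\|_F.$$

Define $\tilde a,\tilde b,\tilde e$ in the same way from $\widetilde P_Q$, in the enlarged ambient space. Consider the chain $F\to P_Q\to OP_Q\to\widetilde P_Q$. The first and last steps change values by at most $C\varepsilon$ and derivatives by at most $C\varepsilon^{1-1/k}\le Cc_1\lambda_d\alpha$. The middle step preserves singular values. By Lemma A.4 and (7), it changes the residual and the projector distance by bounded factors. For small $c_1$, it follows that

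$$\tilde a\le C(a+\varepsilon),\qquad a\le C(\tilde a+\varepsilon),\qquad|b-\tilde b|\le\lambda_d/4.$$

If $\max(b,\tilde b)\ge\lambda_d/2$, all four Jacobians have least singular value at least $\lambda_d/4$. Lemma A.1(i) then gives

$$\tilde e\le C(e+c_1\alpha),\qquad e\le C(\tilde e+c_1\alpha).$$

Let $S$ contain the indices $i$ with $z_i\in R_\lambda$ for which some $Q$ and $w\in Q$ have $\tilde a\le2C\varepsilon$, $\tilde b\ge\lambda_d/2$, and $\tilde e\ge\alpha/(2C)$. The displayed inequalities give both inclusions when $c_1$ is small and $C_1$ is large. The set $S$ is determined by $(\widetilde P_Q)_Q$, which proves the count.

Under convention (B), use a nearest member of the net in (F3) in place of $\widetilde P_Q$. The same inequalities hold. □

### A.4 The residual certificate

*Proof of Theorem 3.2.* Set $\alpha=t\rho_\lambda$ and $\varepsilon=2t^{k\gamma/d}\varepsilon_n$. We may assume that $t$ exceeds a large constant and that $\alpha\le\sqrt{2d}$, since otherwise (4) is trivial. The identity $k\gamma/d-k/(k-1)=-\gamma$ and the definition of $\varepsilon_n$ give

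$$\frac{V_\lambda\varepsilon}{(\lambda_d\alpha)^{k/(k-1)}}=2t^{-\gamma},\qquad\frac{m\ell\varepsilon^{-d/k}}{n}\le t^{-\gamma}.\tag{9}$$

Because $V_\lambda\ge1$, Lemma A.5 applies. Its families satisfy $\log|\mathcal S|\le\Gamma:=Cnt^{-\gamma}$. Also $nt^{-\gamma}\ge1$, by (9) and $\varepsilon\le1$. Theorem 3.1 gives $\mu(B_F^+)\le p:=Ct^{-\gamma}$ for every $F$.

An index counted in (4) has $\|G(Z_i)-F(w_i)\|\le2\varepsilon_n\le\varepsilon$. It therefore suffices to bound

$$T=\sup_F\#\{i\le n:Z_i\in B_F^-\}.$$

We use the double-sample argument of Vapnik & Chervonenkis (1971). Draw independent $Z_{n+1},\dots,Z_{2n}$ from $\mu$, and let $x\ge6np$. Let $\mathcal E$ be the event that, for some $F$, at least $x$ points of the first half lie in $B_F^-$ and at most $x/3$ points of the second half lie in $B_F^+$. Markov's inequality, conditional on the first half, gives $\mathbb P(\mathcal E)\ge\frac12\mathbb P(T\ge x)$.

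Condition on all $2n$ points and fix $\mathcal S$. Swap each pair $(Z_i,Z_{n+i})$ independently with probability $1/2$. If $\mathcal E$ holds after swapping, then some $S\in\mathcal S$ has $|S|\ge x$, and its first-half count exceeds its second-half count by at least $|S|/2$. For fixed $S$, this difference is a sum of at most $|S|$ independent signs. Hoeffding's inequality bounds the probability by $e^{-|S|/8}\le e^{-x/8}$. Thus

$$\mathbb P(T\ge x)\le2e^{\Gamma-x/8}\qquad(x\ge6np).$$

Integration gives $\mathbb ET\le C(np+\Gamma+1)\le Cnt^{-\gamma}$. □

*Proof of Proposition 3.5.* Define

$$A_F(\varepsilon,\theta)=\{z:\|G(z)-F(z)\|\le\varepsilon,\ \|DG(z)-DF(z)\|_{\rm op}\ge\theta\}.$$

Take $\theta=t\varepsilon_n^{1-1/k}$ and $\varepsilon=2t^{k\gamma/d}\varepsilon_n$, so that $\varepsilon\theta^{-k/(k-1)}=2t^{-\gamma}$. We may assume that $t$ is large and $\theta\le2$. Lemma A.3 with $H=G-F$, $N=d$, and $q=1$ gives $\mu(A_F(3\varepsilon,\theta/4))\le Ct^{-\gamma}$. For a nearest net element $\widetilde F$ from (F3),

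$$A_F(\varepsilon,\theta)\subset A_{\widetilde F}(2\varepsilon,\theta/2)\subset A_F(3\varepsilon,\theta/4).$$

The same double-sample argument gives $\mathbb P\{Z_I\in A_{\widehat F}(\varepsilon,\theta)\}\le Ct^{-\gamma}$. Since $\|G(Z_I)-\widehat F(Z_I)\|\le2\sigma\le\varepsilon$, Lemma A.1(i) completes the proof after rescaling $t$. □

### A.5 Minimax upper bounds

**Existence of the lottery.** Fix any law on the finite set of attainable vectors, and draw $v,v^1,\dots,v^L$ independently from it. At each coordinate, $v$ is the strict maximum with probability at most $1/(L+1)$, by exchangeability. Thus every mixed choice of $v$ has a response with expected loss at most $1/(L+1)$. The finite minimax theorem gives one law on tuples that satisfies (5) for all $v$.

*Proof of Theorem 3.3(a).* Round each $s_d(Z_i)$ down to $\Lambda$, obtaining a vector $v^*$. It is attainable, because $(G,Z_1,\dots,Z_n)$ is a fit. Call $i$ *served* if $\max_lv_i^l\ge v_i^*$. By (5), the anchor is unserved with probability at most $\delta/2$.

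If $\lambda_d<n^{-k}$, then $\rho_\lambda\ge1$. The assertion is trivial whenever $\rho_\lambda\ge1$, so assume $\lambda_d\ge n^{-k}$. At a served index with $Z_i\in R_\lambda$, the selected witness has least singular value at least $\lambda_d/2$. Apply Theorem 3.2 with threshold $\lambda/2$, noting that $\rho_{\lambda/2}=2^{1+d/k}\rho_\lambda$. Summing over the $L$ witnesses gives

$$\mathbb P\{I\text{ is served},\ Z_I\in R_\lambda,\ \mathrm{err}_I\ge t\rho_\lambda\}\le CLt^{-\gamma}.\tag{10}$$

Take $t$ to be a large constant multiple of $\delta^{-2/\gamma}$. □

*Proof of Corollary 3.4.* For $\lambda=(a,\dots,a)$ we have $\rho_\lambda=(\varepsilon_*/a)^{1+d/k}$. Suppose the weighted error is at least $x\varepsilon_*$, where $x\ge2\sqrt{2d}$. Let $a$ be the power of $1/2$ with $a\le s_d(Z_I)<2a$. Then $a\ge\varepsilon_*\ge n^{-k}$ and

$$\mathrm{err}_I\ge\frac{x\varepsilon_*}{2a}=\frac x2\Big(\frac a{\varepsilon_*}\Big)^{d/k}\rho_\lambda.$$

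Summing (10) over dyadic $a\ge\varepsilon_*$ gives a geometric series. Including unserved anchors, the probability is at most $\delta/2+CLx^{-\gamma}$, which is at most $\delta$ for large $x$. The weighted error is also always at most $\sqrt{2d}$.

For the lower bound, apply Theorem 3.3(b) with $a=\min(c_0,\varepsilon_*)$, for which $\rho_\lambda\ge1$. □

### A.6 Minimax lower bound

*Proof of Theorem 3.3(b).* We fold the latent space into two families of sheets that cross inside a common layer. All implied constants depend only on $d$ and $k$.

**Scales.** Let $a=a(d,k)>0$ be small, and require $c_0\le a4^{1-k}$. Let $\omega_j$ be the largest power of two with $a\omega_j^{1-k}\ge\lambda_j$. Then $4\le\omega_1\le\dots\le\omega_d$ and $a\omega_j^{1-k}\asymp\lambda_j$.

Divide $\Omega$ into $V=m\prod_j\omega_j\asymp V_\lambda$ boxes with sides $1/\omega_j$. Label them by pairs $(\pm,l)$, where $l$ is an integer with $-V/4\le l<V/4$. Let $h$ be the largest power of $1/2$ not exceeding $\min\{(m/(4n))^{1/d},1/\omega_d\}$. Set

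$$\eta=\min\{\max(\sigma,ah^k),\ a\omega_d^{-k}/V\},\qquad A=\eta V/8.$$

Then $A\asymp\min\{V_\lambda\varepsilon_n,\omega_d^{-k}\}$. Let $b\ge1$ be the largest integer with $A(b\omega_d)^k\le a$, so that $b\omega_d\asymp A^{-1/k}$.

**The generator.** Fix smooth functions $u$ and $\chi$, compactly supported in $(0,1)$ and $(0,1)^d$ respectively. Require $u(x)=x$ on $[1/20,19/20]$ and $\chi=1$ on $T_0=[1/20,19/20]^d$. At a point with relative coordinates $t\in[0,1]^d$ in box $(\pm,l)$, define

$$G_j=a\omega_j^{-k}u(t_j)\quad(j\le d),\qquad G_{d+1}=\chi(t)\{\pm A\sin(2\pi bt_d)+\eta l\}.$$

All other coordinates vanish. Let the variables $\zeta$ below be independent and uniform on $[-\eta,\eta]$.

- If $\sigma\ge ah^k$, take $\xi_i=\zeta_i\mathbf e_{d+1}$. Here $\eta\le\sigma$.
- Otherwise take $\xi_i=0$. On each dyadic cell $Q=z_Q+[0,h]^d$, add $\zeta_Q\chi((z-z_Q)/h)$ to $G_{d+1}$. Here $\eta\le ah^k$.

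Since $|\eta l|\le2A$, all derivatives of order at most $k$ are bounded by $Ca$. Hence $G\in\mathcal G$ for small $a$.

**Two tangents.** Let $T$ consist of the $t\in T_0$ with $|\cos(2\pi bt_d)|\ge1/2$ whose latent point lies in $z_Q+hT_0$ for its cell $Q$. This set is the same for every box, because $h$ divides each side. It is a product set of measure $|T|\ge0.8^{d-1}(2/3-0.2)$.

For $t\in T$, the first $d$ rows of $DG$ form the matrix $\operatorname{diag}(a\omega_j^{1-k})$, so the point lies in $R_\lambda$. The tangent there is

$$\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{d-1},\ \mathbf e_d\pm\beta\cos(2\pi bt_d)\mathbf e_{d+1}\},\qquad\beta=\frac{2\pi Ab\omega_d}{a\omega_d^{1-k}}\asymp\min(1,\rho_\lambda).$$

It does not depend on $l$ or on the variables $\zeta$. Slopes $\pm x$ give projectors at Frobenius distance $2\sqrt2|x|/(1+x^2)$. The two tangents are therefore at distance at least $2c\beta$, for a constant $c>0$.

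**Ambiguity of the anchor.** Fix $i$. Condition on the estimator's randomness, on $(Z_j)_{j\ne i}$, and on the variables $\zeta$ attached to those observations or to their cells. In the first case, call every cell *free*. In the second, call a cell free if it contains no $Z_j$ with $j\ne i$. Each cell has mass at most $1/(4n)$, so any two specified cells are both free with probability at least $1/2$.

Suppose $Z_i$ has relative position $t\in T$ in a free cell of box $(\pm,l)$. The first $d$ coordinates of $X_i$ depend only on $t$. Its height $y$ is uniform on the interval of radius $\eta$ about $\pm A\sin(2\pi bt_d)+\eta l$. On this interval, the conditional joint density of the box label, $t$, and $y$ is $1/(2\eta V)$.

For each $(t,y)\in T\times[-A,A]$ and each sign, there is an $l$ whose interval contains $y$, because $|y\mp A\sin(2\pi bt_d)|\le\eta V/4$. Take the smallest such $l$ for each sign. If both resulting cells are free, the two configurations produce identical data, and the estimator errs by at least $c\beta$ on one of them. Integrating over $(t,y)$ and the conditioning variables gives

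$$\mathbb P\{Z_i\in R_\lambda,\ \mathrm{err}_i\ge c\beta\}\ge\frac12\cdot\frac{2A|T|}{2\eta V}=\frac{|T|}{16}.$$

Average over $i$. In the second case, fix a realization of $G$ that attains at least the average. Decreasing $c_0$ completes the proof. □

### A.7 The polynomial-time estimator

*Proof of Theorem 3.6.* Constants may now depend on $d,k,D,\kappa,\delta$.

**Discrete fits.** Divide each chart dyadically to depth $J=\lceil k\log_2n\rceil+J_0$. For a cube $Q$ of side $r$ and center $c_Q$, allow the labels

$$\Delta_Q(z)=r^k\sum_{|p|<k}a_p\big((z-c_Q)/r\big)^p,\qquad a_p\in\mathbb Z^D,\quad\|a_p\|_\infty\le C_2.$$

Each cube has a bounded number of labels. Given a labeling of all cubes, let $P_Q$ be the sum of the labels of $Q$ and its ancestors.

For a suitable constant $C_2$, every $G\in\mathcal G$ has a *reference labeling*. In it, $P_Q$ differs from the Taylor polynomial of $G$ at $c_Q$ by at most $1/2$ in each normalized coefficient. To see this, suppose the property holds at the parent of $Q$, using the zero polynomial above a chart. By (6), the parent's polynomial is within $Cr^k$ of the new Taylor polynomial on $Q$, where $C$ does not depend on $C_2$. The difference thus has bounded normalized coefficients, and rounding them defines $\Delta_Q$.

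For a suitable constant $J_0$, the reference labeling satisfies, on every leaf $Q$,

$$\|P_Q(c_Q)-G(z)\|\le n^{-k}/2,\qquad\|DP_Q(c_Q)-DG(z)\|_{\rm op}\le n^{-k}/2\qquad(z\in Q).\tag{11}$$

**Labelings define smooth decoders.** Put $\vartheta=\delta/(12d\kappa(J+1))$. Call a leaf *interior* if, for each ancestor of side $r$, its center is at distance at least $\vartheta r$ from that ancestor's boundary. A leaf violating this condition lies within $2\vartheta r$ of that boundary. The non-interior leaves therefore have total $\mu$-mass at most $4d\kappa\vartheta(J+1)=\delta/3$.

Choose smooth cutoffs $\chi_Q$ supported inside $Q$, equal to one at distance at least $\vartheta r/2$ from its boundary, with $\|D^j\chi_Q\|\le C(\vartheta r)^{-j}$ for $j\le k$. For any labeling, the map $F=\sum_Q\chi_Q\Delta_Q$ agrees with $P_Q$ near the center of each interior leaf. At most $J+1$ terms are active at any point. Hence $F/K\in\mathcal G$, where $K=CJ^{k+1}\ge1$.

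**Covering the sample.** For a dyadic level $a\in[n^{-k}/4,1]$, say that a labeling *covers* $i$ if some interior leaf satisfies

$$\|P_Q(c_Q)-X_i\|\le\sigma+n^{-k},\qquad s_d(DP_Q(c_Q))\ge a.$$

There are at most $J+3$ levels. Let $\mathcal T_a$ be the set of indices covered by the reference labeling. By (11), it contains every $i$ for which $Z_i$ lies in an interior leaf and $s_d(Z_i)\ge\max(2a,n^{-k})$.

The following recursion takes a cube, the sum of its ancestors' labels, and a set of uncovered indices. It tries each label for the cube. At a leaf, it counts the indices covered. Otherwise it calls itself on the children in order, deleting covered indices after each call. It returns the best outcome.

At height $H$, the recursion covers at least a fraction $1/(H+1)$ of the optimum. This is clear at a leaf. For the induction step, use the optimal label at the top. Partition the optimally covered indices into sets $O_j$ according to a child that covers them. Let $A_j$ be the disjoint sets returned by the recursive calls, and let $A=\bigcup_jA_j$. The induction hypothesis gives $H|A_j|\ge|O_j\setminus A|$. Summing gives $(H+1)|A|\ge\sum_j|O_j|$.

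Processing the $m$ charts in order gives the fraction $1/(J+2)$, by the same argument. One such pass costs $mnC^J=n^{O(1)}$ operations.

At each level, start with all indices and run $L'=\lceil3(J+2)(J+3)/\delta\rceil$ passes, deleting covered indices after each. If $x$ members of $\mathcal T_a$ remain at the end, then every pass deleted at least $x/(J+2)$ indices. Hence $x\le(J+2)n/L'$. Over all levels, at most $\delta n/3$ indices are missed in this way.

For each $i$, return the projector onto $\operatorname{im}DP_Q(c_Q)$ for a leaf that covered it at the highest level. Return a fixed projector if $i$ was never covered.

**Error bound.** If $0<s_d(Z_i)<n^{-k}$, then $\rho_{s(Z_i)}\ge1$ and there is nothing to prove. Otherwise, round $s(Z_i)$ down coordinatewise to a dyadic threshold $\lambda$. Outside an event of probability $2\delta/3$, such an anchor lies in an interior leaf and is covered at a level at least $\lambda_d/2$.

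Its output is then the tangent readout of one of at most $L'(J+3)$ decoders $F$. Apply Theorem 3.2 to $G/K$, $F/K$, and $X_i/K$, with threshold $\lambda/(2K)$. The rescaled noise is at most $\sigma$, the rescaled residual is at most $\varepsilon_n$, and

$$\rho_{\lambda/(2K)}\le(4K)^{1+d/k}\rho_{s(Z_i)}.$$

There are at most $(J+3)^d$ possible thresholds. A union bound gives

$$\mathbb P\big\{s_d(Z_I)>0,\ \mathrm{err}_I>t(4K)^{1+d/k}\rho_{s(Z_I)}\big\}\le\frac{2\delta}3+CL'(J+3)^{d+1}t^{-\gamma}\qquad(t\ge\sqrt{2d}).$$

Taking $t=C(\log n)^C$ makes the last term at most $\delta/3$. □
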